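# A lattice reduction approach to the partial additive constant problem with unknown index sets in multidimensional scaling

Claude

*Autonomous unpublished manuscript*

In the partial additive constant problem of Bénasséni [*Partial additive constant*, J. Statist. Comput. Simul. 49 (1994), pp. 179–193], later cast as a quadratic semi-definite program by Qi and Xiu, the user must specify which dissimilarities are biased. This paper removes that requirement. The data are the squared distances of $n$ points in $\mathbb R^r$, to which $k$ unknown constants have been added on $k$ unknown index sets. The sets may be dense and may overlap; $r$ and $k$ are given. We show that almost every configuration is identifiable, simultaneously for all constants and index sets, if and only if $n\ge r+2k+2$. Our main result is a deterministic polynomial-time algorithm that recovers the distances when $n>Ckr$, where $C$ is an absolute constant. For independent coordinates with bounded range and bounded densities, it succeeds with high probability for all index sets and all bounded constants at once. It requires the data to be accurate to $k^2r$ bits, up to a logarithmic factor. Under a standard quantum hardness assumption for lattices, $O(\log n)$ bits do not suffice for any polynomial-time method, even when $k=O(\log n)$.

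**Keywords:** partial additive constant; multidimensional scaling; identifiability; lattice basis reduction; low-rank matrix recovery

**AMS Subject Classification:** 91C15; 15A83; 11H06; 68Q25

## 1. Introduction

Multidimensional scaling starts from a matrix $D=(d_{ij})$ of dissimilarities among $n$ objects and seeks points $x_1,\dots,x_n\in\mathbb R^r$ whose distances reproduce them. An exact fit exists precisely when

$$B:=-\tfrac12H(D\circ D)H$$

is positive semi-definite and has rank at most $r$. Here $H$ is the centring matrix and $\circ$ is the entrywise product [1].

The classical remedy for data that fail this test is an additive constant, which has been understood in two ways. It may be the smallest adjustment that makes the data Euclidean, as in Lingoes [2] and Cailliez [3]. It may also be an actual offset in the measurements, whose removal reveals a configuration of low dimension, as in Torgerson [1] and Messick and Abelson [4].

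Bénasséni [5] observed that an offset often affects only a set $\mathcal B$ of pairs. He therefore adjusted $D\circ D$ by a multiple of the $0$–$1$ matrix $\Delta$ of $\mathcal B$. Qi and Xiu [6] gave a convex quadratic semi-definite program for the smallest such adjustment. Their method accepts any $\mathcal B$, and it can be applied to several index sets in succession.

In both papers the index sets are inputs, to be chosen by trial and error. Yet one seldom knows which measurements are biased, and there are $2^{n(n-1)/2}$ candidates for each set. We ask whether the data themselves reveal the bias. Our model is

$$d_{ij}^2=\|x_i-x_j\|^2+\sum_{\ell=1}^k c_\ell\Delta^\ell_{ij}+e_{ij},\qquad i\ne j,\tag{1}$$

where the $e_{ij}=e_{ji}$ are small errors. The points, the constants $c_\ell$ and the patterns $\Delta^\ell$ are all unknown. We are given $r$ and the upper bound $k$, and we wish to compute the true distances.

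Existing guarantees for errors in unknown, arbitrary positions depend on those errors being few. This is the case in low-rank plus sparse decomposition [7,8]. In robust multidimensional scaling, Deng and Wang [9] allow a fraction $O(1/(\mu r\kappa^2))$ of each row to be wrong, where $\mu$ is an incoherence parameter and $\kappa$ is a condition number. One may instead minimize the number of altered entries, but this is NP-hard to approximate when $r$ is part of the input [10]. These approaches do not cover (1), in which every entry may be biased. For known disjoint index sets, local uniqueness is the subject of coordinated rigidity [11].

The main contribution of this paper is a polynomial-time solution of (1) that places no restriction on the index sets. We prove three results.

- **Identifiability (Theorem 3.2).** With exact data, almost every configuration is determined for all biases simultaneously if and only if $n\ge r+2k+2$. If the bias is fixed in advance, the sharp bound is $n\ge r+k+2$.
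- **Recovery (Theorem 4.4).** Fix $\varepsilon\in(0,1)$. Suppose that the coordinates are independent, and that their densities, their magnitudes and the constants are bounded by $R\ge1$. Let $n>C_\varepsilon kr$ and $|e_{ij}|\le2^{-b}$, where $b\ge C_\varepsilon k^2r\log(2krR)$. Then Algorithm 4.3 returns every squared distance to within $2^{-(1-\varepsilon)b}$, except with probability exponentially small in $b$. The index sets, constants and errors may be chosen after the configuration has been drawn.
- **The need for accurate data (Theorem 5.2).** For $k=O(\log n)$, polynomial-time recovery from $O(\log n)$ correct bits would give polynomial-time quantum algorithms for worst-case lattice problems.

For Bénasséni's case $k=1$, an arbitrary index set can thus be recovered from sufficiently accurate data in dimension proportional to $n$. In fixed dimension, the number of unknown constants can be proportional to $n$. Both ranges are optimal up to a constant factor, by Theorem 3.2. No incoherence assumption is made. For example, $b$ remains polynomial when the configuration is an exponentially small random perturbation of an arbitrary bounded one.

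Our tool is lattice basis reduction [12]. The idea of finding hidden integer vectors through the lattice orthogonal to them is that of Nguyen and Stern [13]. Reduction has also solved several nearly noiseless statistical problems, including linear regression modulo one [14] and the recovery of a discrete vector planted in a random subspace [15,16]. The latter problem is closely related to (1) with a single cross-set pattern, which has rank one after centring. A general pattern can have full rank, and then the range of $B$ carries no information. We overcome this by working with a few rows at a time. On those rows the patterns have a large common integer kernel, which reduction can locate although the configuration and the constants are unknown.

Section 2 contains examples and known results. Section 3 treats identifiability. The lattice formulation and the algorithm are given in Section 4, and the lower bound in Section 5. Section 6 lists the questions that remain.

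## 2. Preliminaries

Throughout, $r,k\ge1$ and $n\ge2$. A *pattern* is a symmetric integer matrix with zero diagonal. Index sets correspond to patterns with entries $0$ and $1$. Let $\Sigma_k$ be the set of real linear combinations of $k$ patterns of order $n$. It is a countable union of subspaces of dimension at most $k$.

For a configuration $X=(x_1,\dots,x_n)$ in $\mathbb R^r$, put $\mathcal D(X):=(\|x_i-x_j\|^2)$. We write $\mathcal S^p$ for the symmetric matrices of order $p$. For a matrix $F$, the symbols $\|F\|$, $\sigma_r(F)$ and $F^+$ denote its spectral norm, its $r$th largest singular value and its Moore–Penrose inverse. The submatrix with rows in $K$ is $F_K$, and that with rows in $K$ and columns in $J$ is $F_{KJ}$.

To preserve integrality, we centre at object $n$. Define

$$\Phi(P)_{ij}:=P_{in}+P_{jn}-P_{ij},\qquad 1\le i,j\le n-1.$$

This is a linear bijection from the symmetric matrices of order $n$ with zero diagonal onto $\mathcal S^{n-1}$. Let $Y$ have rows $y_i^{\mathrm T}$, where $y_i:=\sqrt2\,(x_i-x_n)$ for $i<n$. Then (1) becomes

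$$M:=\Phi(D\circ D)=YY^{\mathrm T}+\sum_{\ell=1}^k c_\ell A_\ell+E,\tag{2}$$

where $A_\ell:=\Phi(\Delta^\ell)$ is an integer matrix and $E$ collects the errors.

*Example 2.1 (Cross-set bias)* Split the objects into two groups, and add $c>0$ to all squared distances between the groups. The result is Euclidean in $\mathbb R^{r+1}$, since one group can be lifted by $\sqrt c$. The minimal adjustment is therefore zero, although the bias is $c$. Minimal adjustment and recovery are different tasks, even when the index set is known.

*Example 2.2 (Finitely many bias values)* If the biases take at most $k$ distinct non-zero values, in arbitrary positions, then their matrix belongs to $\Sigma_k$.

*Example 2.3 (Wrapped data)* If the squared distances are recorded modulo an unknown number $c$, then (1) holds with $k=1$ and an integer pattern.

We need three known results. The first is generic smoothness; see [17, Sections 2.8 and 3.3].

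**LEMMA 2.4** *Let $f$ be a polynomial map between finite-dimensional real vector spaces, and let $\mathcal I$ be the ideal of polynomials vanishing on its image. For almost every $x$,*

$$\operatorname{Range}(f'(x))=\bigcap_{g\in\mathcal I}\operatorname{Null}(g'(f(x))).$$

**LEMMA 2.5** [12] *Given a rational basis of a lattice of rank $N$, the LLL algorithm finds in polynomial time a basis $b_1,\dots,b_N$ whose Gram–Schmidt vectors $b_i^*$ satisfy*

$$\|b_j\|\le2^{(i-1)/2}\|b_i^*\|,\qquad j\le i.$$

The dual of a lattice consists of the vectors in its linear span that have integer inner products with all lattice vectors.

**LEMMA 2.6** [18] *If every non-zero vector in the dual of a lattice of rank $p$ has length at least $\delta$, then the lattice contains $p$ linearly independent vectors of length at most $p/\delta$.*

We also use two elementary facts. If $\delta\le\rho$, every subset of a ball of radius $\rho$ in $\mathbb R^r$ contains a $\delta$-net with at most $(3\rho/\delta)^r$ points. If a random vector $y\in\mathbb R^r$ has independent coordinates with densities at most $R$, then for $\zeta\neq0$,

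$$y^{\mathrm T}\zeta\ \text{ has density at most }\ R\sqrt r/\|\zeta\|.\tag{3}$$

To see (3), condition on all coordinates except one for which $|\zeta_j|$ is largest.

## 3. Partial additive constant problem with unknown index sets

In this section the errors $e_{ij}$ are zero. The argument compares tangent spaces, as in Connelly's proof of generic global rigidity [19].

### 3.1. *Tangent spaces*

For $Y\in\mathbb R^{(n-1)\times r}$, let

$$\mathcal T_Y:=\{YW^{\mathrm T}+WY^{\mathrm T}:W\in\mathbb R^{(n-1)\times r}\}.$$

If $Y$ has rank $r$, then $\mathcal T_Y$ consists exactly of the symmetric matrices whose quadratic forms vanish on $\operatorname{Null}(Y^{\mathrm T})$. Its dimension is the same for all such $Y$.

**PROPOSITION 3.1** *Let $\mathcal L\subseteq\mathcal S^{n-1}$ be a subspace of dimension $t\le n-1-r$. Then $\mathcal L\cap\mathcal T_Y=\{0\}$ for almost every $Y$.*

*Proof* The functionals $P\mapsto v^{\mathrm T}Pv$ span the dual space of $\mathcal L$. Choose $v_1,\dots,v_t$ that give a basis of it. Since $t\le n-1-r$, some $Y$ of rank $r$ satisfies $Y^{\mathrm T}v_j=0$ for all $j$. For this $Y$ the intersection is trivial, so the map

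$$(W,P)\longmapsto YW^{\mathrm T}+WY^{\mathrm T}+P,\qquad P\in\mathcal L,$$

has rank $\dim\mathcal T_Y+t$. One of its minors of that order is therefore a non-zero polynomial in $Y$, and it is non-zero almost everywhere. ∎

### 3.2. *The number of objects required*

We call $X$ *identifiable under* $S\in\Sigma_k$ if the equation

$$\mathcal D(X)+S=\mathcal D(X')+S',\qquad X'\in(\mathbb R^r)^n,\quad S'\in\Sigma_k,\tag{4}$$

forces $\mathcal D(X')=\mathcal D(X)$, and hence $S'=S$. The competing bias $S'$ may use any patterns.

**THEOREM 3.2**

(i) *If $n\ge r+k+2$, then for each $S\in\Sigma_k$, almost every $X$ is identifiable under $S$.*

(ii) *If $n\ge r+2k+2$, then almost every $X$ is identifiable under all $S\in\Sigma_k$ simultaneously.*

(iii) *Each conclusion fails for every smaller $n$, even if only $0$–$1$ patterns are allowed.*

*Proof* (i) Put $P:=\Phi(S)$. By countability, it suffices to treat the solutions of (4) for which $\Phi(S')$ lies in one fixed subspace $\mathcal L$ of dimension at most $k$. Let $\pi$ be the quotient map modulo $\mathcal L$, and put $f(Y):=\pi(YY^{\mathrm T})$. Then $\operatorname{Range}(f'(Y))=\pi\mathcal T_Y$, and (4) gives

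$$f(Y)+\pi P=f(Y').\tag{5}$$

Let $\mathcal I$ be as in Lemma 2.4. If $g(f(Y)+\pi P)$ is a non-zero polynomial in $Y$ for some $g\in\mathcal I$, then (5) has no solution for almost every $Y$.

Otherwise, translation by $\pi P$ maps $\mathcal I$ into itself. Hence $g(f(Y)+t\pi P)=0$ for all $g\in\mathcal I$ and all positive integers $t$, and so for all real $t$. Differentiating at $t=0$ and applying Lemma 2.4 gives $P\in\mathcal T_Y+\mathcal L$ for almost every $Y$. The space $\mathcal L+\mathbb RP$ has dimension at most $k+1\le n-1-r$, so Proposition 3.1 yields $P\in\mathcal L$.

Equation (5) now reads $f(Y')=f(Y)$. The chain rule and Lemma 2.4 show that, for almost every $Y$, every solution $Y'$ satisfies

$$\mathcal T_{Y'}\subseteq\mathcal T_Y+\mathcal L.$$

Restrict all quadratic forms to $\mathcal N:=\operatorname{Null}(Y^{\mathrm T})$. The right-hand side gives a space of dimension at most $k$. If some column $y$ of $Y'$ were not orthogonal to $\mathcal N$, the forms $v\mapsto(y^{\mathrm T}v)(w^{\mathrm T}v)$, $w\in\mathcal N$, would give a space of dimension $\dim\mathcal N>k$ on the left.

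Thus all columns of $Y'$ are orthogonal to $\mathcal N$. It follows that $Y'Y'^{\mathrm T}-YY^{\mathrm T}\in\mathcal T_Y\cap\mathcal L$. This intersection is $\{0\}$ for almost every $Y$, by Proposition 3.1.

(ii) Write (4) as $\mathcal D(X)=\mathcal D(X')+(S'-S)$. Apply (i) to the zero bias, with $2k$ in place of $k$.

(iii) Suppose that $n\le r+k+1$, and put $t:=\min\{k,n-1\}$. Let $X$ be in general position. There are at most $r$ points among $x_{t+1},\dots,x_{n-1}$, so some hyperplane contains them and misses both $x_1$ and $x_n$. Reflect $x_n$ in that hyperplane. The distance of the pair $(1,n)$ changes, and only the pairs $(1,n),\dots,(t,n)$ can be affected. Taking these pairs as singleton index sets, we see that $X$ is not identifiable under any $S$ supported on them.

If $n\le r+2k+1$, use the same reflection with $t:=\min\{2k,n-1\}$. Assign at most $k$ of the changed pairs to $S$ and at most $k$ to $S'$. ∎

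## 4. Lattice formulation

Theorem 3.2 offers no alternative to an exponential search over index sets. We now replace that search by lattice reduction.

Fix an integer $q\ge70$, a number $R\ge1$ and an integer $b$. Put

$$m:=2qr,\qquad N:=16qkr,\qquad U:=2^{\lfloor b/(qk)\rfloor},\qquad\Gamma:=U^k,\qquad T:=\Gamma^q.$$

Throughout this section we assume

$$n>N,\qquad b\ge5qkN\log_2(NR).\tag{6}$$

Then $T\le2^b$ and $U\ge(NR)^{4N}$. We use the second inequality freely to absorb factors such as $2^N$, $k$ and $R$ into a power of $U$.

An instance of (1) is *admissible* if $|e_{ij}|\le2^{-b}$ and all coordinates, constants and pattern entries are at most $R$ in absolute value. The data are supplied as rational numbers with $O(b)$ bits.

Let $J:=\{1,\dots,N\}$ and $J_0:=\{1,\dots,r\}$. Fix $2k+1$ disjoint subsets of $J$ of size $m$, which we call *blocks*. For a set $K$ of rows, consider the lattice

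$$\Lambda_K:=\{(z,\;T M_{KJ}z):z\in\mathbb Z^N\}.\tag{7}$$

Let $b_j=(z_j,TM_{KJ}z_j)$, $j=1,\dots,N$, be the basis given by Lemma 2.5. Let $p$ be the largest index with $\|b_p^*\|\le U^8$, or $p=0$ if there is none. Define

$$\Pi_K:=\text{the orthogonal projector onto }\operatorname{span}\{z_1,\dots,z_p\}.\tag{8}$$

A lattice vector whose last non-zero coefficient has index $i$ has length at least $\|b_i^*\|$. Hence every lattice vector of length at most $U^8$ lies in the span of $b_1,\dots,b_p$. Also, $\|b_j\|\le U^9$ for $j\le p$, by Lemma 2.5.

The reason for this construction is as follows. The equations $(A_\ell)_{KJ}z=0$ number only $k|K|$, so for small $K$ they have many integer solutions. On these solutions $M_{KJ}$ acts essentially with rank $r$, which produces unusually short vectors in (7). Conversely, the integer structure of the bias prevents it from cancelling the Euclidean part of $M_{KJ}z$. We shall deduce that $\Pi_K$ nearly annihilates the bias while retaining all $r$ dimensions of the configuration.

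### 4.1. *Regular configurations*

For the analysis only, round each $c_\ell$ towards zero to a multiple of $1/T$, and move the difference into $E$. We may then assume in (2) that

$$c\in\mathcal C:=T^{-1}\mathbb Z^k\cap[-R,R]^k,\qquad |E_{ij}|\le(3+3kR)/T.$$

The entries of $Y$ and $A_\ell$ are at most $3R$ in absolute value. Thus, for an admissible instance and $|K|\le N$,

$$\|Y_K\|\le U,\qquad\|(A_\ell)_{KJ}\|\le U,\qquad\|E_{KJ}\|\le U/T.\tag{9}$$

Next, let $\mathcal A$ be any integer $(N/2)\times N$ matrix with entries at most $3R$ in absolute value. Choose a non-singular submatrix of the largest possible order. Let $C$ be its set of columns and $\tau$ its determinant, with $C=\emptyset$ and $\tau=1$ if $\mathcal A=0$.

For each $j\notin C$, Cramer's rule gives an integer null vector of $\mathcal A$ supported on $C\cup\{j\}$. Its $j$th entry is $\tau$, and its other non-zero entries are minors of $\mathcal A$ up to sign. Fix $N/2$ of these vectors as the columns of a matrix $Z(\mathcal A)$. Then

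$$\mathcal AZ(\mathcal A)=0,\qquad\|Z(\mathcal A)\|\le N(3RN)^{N/2}\le U.$$

The number of possible matrices $\mathcal A$ is at most $(7R)^{N^2/2}\le U^{N/8}$.

We say that a block $I$ is *good for* $c$ if

$$\|Y_I\xi+Wc\|\ge\Gamma^{-20}\|\xi\|\tag{10}$$

for every $\xi\in\mathbb R^r$ and every $W\in\mathbb Z^{m\times k}$ with entries at most $U^{10}$ in absolute value. We call $Y_J$ *regular* if it has the following three properties.

- **(R1)** For every $c\in\mathcal C$, at least $k+1$ blocks are good for $c$.
- **(R2)** For every $\mathcal A$ as above, the matrix $G:=Z(\mathcal A)^{\mathrm T}Y_J$ satisfies
$$\operatorname{dist}(G\zeta,\mathbb Z^{N/2})>U^{-4}\quad\text{whenever}\quad(2U^2)^{-1}\le\|\zeta\|\le T.$$
- **(R3)** $\sigma_r(Y_{J_0})\ge\Gamma^{-2}$.

Regularity does not depend on the actual bias or errors.

**PROPOSITION 4.1** *Suppose that the entries of $Y_J$ are independent and have densities at most $R$. The probability that $\|Y_J\|\le U$ and $Y_J$ is not regular is at most $2^{-b/q}$.*

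*Proof* We bound the failure probability of each property.

(R1) Put $\theta:=\Gamma^{-20}$, and fix $c$, $I$ and $W$. Let $v:=Wc$; if this vector is zero, let $v$ be any fixed non-zero vector instead. Fix a $(\theta/U)$-net of the unit sphere of $\mathbb R^r$ with at most $(3U/\theta)^r\le\Gamma^{22r}$ points.

If $\|Y_I\|\le U$ and (10) fails, then $\|Y_I\xi+tv\|\le2\theta$ for some net point $\xi$ and some real $t$. Choose $j$ with $|v_j|$ maximal. Eliminating $t$ gives

$$\bigl|y_i^{\mathrm T}\xi-(v_i/v_j)\,y_j^{\mathrm T}\xi\bigr|\le4\theta\qquad(i\in I\setminus\{j\}).$$

Condition on $y_j$ and apply (3). For a given $\xi$, these inequalities hold with probability at most $(8\theta R\sqrt r)^{m-1}\le\Gamma^{-19(m-1)}$.

There are at most $\Gamma^{11m}$ matrices $W$. Hence the event that $\|Y_I\|\le U$ and $I$ is not good for $c$ has probability at most

$$\Gamma^{11m+22r-19(m-1)}\le\Gamma^{-m}\le T^{-2}.$$

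These events are independent for different blocks. There are at most $(3RT)^k$ choices of $c$ and at most $4^k$ choices of $k+1$ blocks. The contribution of (R1) is therefore at most

$$(12RT)^k\,T^{-2(k+1)}\le T^{-2}.$$

(R2) Fix $\mathcal A$, and condition on the rows $y_i$ with $i\in C$. Each row of $G$ is then $\tau y_j^{\mathrm T}$ plus a fixed vector, with a different $j\notin C$ for each row. Since $|\tau|\ge1$, the entries of $G$ are independent and have densities at most $R$.

Take a $U^{-6}$-net of the shell in (R2) with at most $(3TU^6)^r\le T^{2r}=U^{N/8}$ points. Suppose that $\|Y_J\|\le U$, so that $\|G\|\le U^2$, and that (R2) fails for $\mathcal A$. Then, for some net point $\zeta$, each coordinate of $G\zeta$ is within $2U^{-4}$ of an integer and has absolute value at most $U^2\|\zeta\|$. The real numbers with these two properties form a set of measure at most

$$(2U^2\|\zeta\|+3)\cdot4U^{-4}\le32U^{-2}\|\zeta\|.$$

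By (3), each of the $N/2$ independent coordinates lies in this set with probability at most $32R\sqrt r\,U^{-2}\le U^{-1}$. Summing over $\zeta$ and $\mathcal A$ bounds the contribution of (R2) by

$$U^{N/8}\,U^{N/8}\,U^{-N/2}=U^{-N/4}.$$

(R3) If this property fails, some row of $Y_{J_0}$ is within $\sqrt r\,\Gamma^{-2}$ of the span of the other rows. Condition on those rows, and apply (3) to a unit vector orthogonal to them. The total probability is at most $2r^2R\,\Gamma^{-2}$.

The three contributions sum to at most $(2+2r^2R)\Gamma^{-2}\le\Gamma^{-3/2}\le2^{-b/q}$. ∎

### 4.2. *Removal of the bias*

**THEOREM 4.2** *Consider an admissible instance for which $Y_J$ is regular. Suppose that $k|K|\le N/2$ and that $K$ contains a block that is good for $c$. Then*

(i) $\sigma_r(Y_J^{\mathrm T}\Pi_K)\ge U^{-5}$;

(ii) $\|(M_{KJ}-Y_KY_J^{\mathrm T})\Pi_K\|\le\Gamma^{36}/T$.

*Proof* (i) Stack the matrices $(A_\ell)_{KJ}$ and add zero rows to obtain an $(N/2)\times N$ matrix $\mathcal A$. Put $Z:=Z(\mathcal A)$ and $G:=Z^{\mathrm T}Y_J$. Consider the auxiliary lattice

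$$\Lambda':=\{(v,\,TG^{\mathrm T}v):v\in\mathbb Z^{N/2}\}.$$

If $(s,t)$ is a non-zero vector of its dual, then $a:=s+TGt$ is a non-zero integer vector. Suppose that $\|(s,t)\|\le U^{-4}$, and put $\zeta:=Tt$. Then $\|\zeta\|\le T$ and $\|a-G\zeta\|\le U^{-4}$. In particular $\|G\zeta\|\ge1/2$, so $\|\zeta\|\ge(2U^2)^{-1}$. This contradicts (R2).

By Lemma 2.6, there are $N/2$ linearly independent integer vectors $v$ with

$$\|v\|\le U^5,\qquad T\|G^{\mathrm T}v\|\le U^5.$$

For each of them, $z:=Zv$ is an integer vector annihilated by every $(A_\ell)_{KJ}$. By (2) and (9),

$$\|z\|\le U^6,\qquad T\|M_{KJ}z\|\le T\|Y_KG^{\mathrm T}v\|+T\|E_{KJ}z\|\le U^6+U^7.$$

The corresponding vector of $\Lambda_K$ has length at most $U^8$, so $\Pi_Kz=z$. As the vectors $v$ span $\mathbb R^{N/2}$, we obtain $\Pi_KZ=Z$. For every unit vector $\xi$, (R2) now gives

$$U\|\Pi_KY_J\xi\|\ge\|Z^{\mathrm T}\Pi_KY_J\xi\|=\|G\xi\|>U^{-4}.$$

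(ii) For $j\le p$, put $\xi_j:=Y_J^{\mathrm T}z_j$. Let $W_j$ be the integer $|K|\times k$ matrix whose $\ell$th column is $(A_\ell)_{KJ}z_j$. Since $\|b_j\|\le U^9$, the entries of $W_j$ are at most $U^{10}$ in absolute value, and

$$\|Y_K\xi_j+W_jc\|=\|M_{KJ}z_j-E_{KJ}z_j\|\le U^{11}/T.$$

Restricting to the good block and using (10) gives $\|\xi_j\|\le U^{11}\Gamma^{20}/T$. Returning to all rows of $K$, we obtain

$$\|W_jc\|\le U^{13}\Gamma^{20}/T.\tag{11}$$

This does not yet prove (ii), because the $z_j$ may be nearly dependent. We shall change $c$ slightly so that all the approximate relations (11) become exact.

Let $\mathcal R\subseteq\mathbb R^k$ be the span of the rows of $W_1,\dots,W_p$, and let $\bar c$ be the orthogonal projection of $c$ onto $\mathcal R$. If $\mathcal R\neq\{0\}$, choose a basis of $\mathcal R$ from among these rows and arrange it as a matrix $\Theta$. This matrix has at most $k$ rows, and $\|\Theta\|\le U^{11}$.

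Since $\det(\Theta\Theta^{\mathrm T})$ is a positive integer, the smallest singular value of $\Theta$ is at least $U^{-11(k-1)}$. Using $\Theta\bar c=\Theta c$ and (11), we find

$$\|\bar c\|\le U^{11(k-1)}\sqrt k\,U^{13}\Gamma^{20}/T=\sqrt k\,U^2\Gamma^{31}/T.$$

This bound also holds when $\mathcal R=\{0\}$.

By construction, $W_j(c-\bar c)=0$ for every $j\le p$. Equivalently,

$$\sum_\ell(c_\ell-\bar c_\ell)(A_\ell)_{KJ}\,\Pi_K=0.$$

Therefore

$$\|(M_{KJ}-Y_KY_J^{\mathrm T})\Pi_K\|\le\Bigl\|\sum_\ell\bar c_\ell(A_\ell)_{KJ}\Bigr\|+\|E_{KJ}\|\le\frac{kU^3\Gamma^{31}+U}{T}\le\frac{\Gamma^{36}}{T}.\qquad∎$$

The proof needs no lower bound on the constants, and no separation or rational independence among them.

### 4.3. *Recovery of the distances*

By Theorem 4.2, the rows of $M_{KJ}\Pi_K$ satisfy nearly the same linear relations as the points $y_i$, $i\in K$. We can therefore express every point in the basis $y_1,\dots,y_r$, and then solve for the Gram matrix of that basis.

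**ALGORITHM 4.3**

*Step 0.* Input the data $d_{ij}^2$ and the integers $r,k,q,b$. Form $M=\Phi(D\circ D)$. Perform Steps 1–3 for each of the $2k+1$ blocks $I$.

*Step 1.* For $i=1,\dots,n-1$, put $K(i):=I\cup J_0\cup\{i\}$ and compute $\Pi_i:=\Pi_{K(i)}$ from (7) and (8). Set

$$F_i:=M_{J_0J}\Pi_i,\qquad\hat\lambda_i^{\mathrm T}:=M_{\{i\}J}\,\Pi_iF_i^+.$$

Set $\hat\lambda_n:=0$.

*Step 2.* Let $\hat L$ be the $r\times N$ matrix with columns $\hat\lambda_1,\dots,\hat\lambda_N$. Set $\hat Q:=F_1(\hat L\Pi_1)^+$.

*Step 3.* For each pair $(i,j)$, record the value

$$\tfrac12(\hat\lambda_i-\hat\lambda_j)^{\mathrm T}\hat Q(\hat\lambda_i-\hat\lambda_j).$$

*Step 4.* For each pair, output the median $\hat{\mathcal D}_{ij}$ of its $2k+1$ recorded values.

**THEOREM 4.4** *Let $q\ge70$ and $N=16qkr$, and assume (6). Fix $x_n$, and let the coordinates of $x_1,\dots,x_N$ be independent, with densities at most $R$. With probability at least $1-2^{-b/q}$, the following holds. For every choice of the remaining points, the patterns, the constants and the errors that gives an admissible instance,*

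$$\bigl|\hat{\mathcal D}_{ij}-\|x_i-x_j\|^2\bigr|\le\eta:=2^{-(1-69/q)b}\qquad\text{for all }i,j.$$

*Algorithm 4.3 is deterministic and uses $n^2b^{O(1)}$ bit operations.*

*Proof* The algorithm performs fewer than $(2k+1)n$ reductions of lattices of rank $N\le b$. Its other operations are rational linear algebra on matrices of order at most $N$, followed by Steps 3 and 4. The running time follows from Lemma 2.5.

The entries of $Y_J$ are independent and have densities at most $R$, and admissibility implies $\|Y_J\|\le U$. By Proposition 4.1, we may assume that $Y_J$ is regular. Fix a block that is good for $c$. Since $k|K(i)|\le k(m+r+1)\le N/2$, Theorem 4.2 applies to every $\Pi_i$.

Define $\lambda_i$ by $y_i^{\mathrm T}=\lambda_i^{\mathrm T}Y_{J_0}$, and put $\lambda_n:=0$. By (R3) and (9), $\|\lambda_i\|\le\Gamma^3$. Theorem 4.2 and (R3) give

$$\sigma_r(Y_{J_0}Y_J^{\mathrm T}\Pi_i)\ge\Gamma^{-7},\qquad\|F_i-Y_{J_0}Y_J^{\mathrm T}\Pi_i\|\le\Gamma^{36}/T.$$

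Since $T\ge\Gamma^{70}$, we have $\sigma_r(F_i)\ge\Gamma^{-8}$. In particular, $F_i^+$ is a right inverse of $F_i$. Theorem 4.2(ii) also gives

$$\|M_{\{i\}J}\Pi_i-\lambda_i^{\mathrm T}F_i\|\le(1+\Gamma^3)\Gamma^{36}/T\le\Gamma^{40}/T.$$

Multiplying by $F_i^+$, we obtain

$$\|\hat\lambda_i-\lambda_i\|\le\Gamma^{48}/T.\tag{12}$$

Let $L$ have columns $\lambda_1,\dots,\lambda_N$, and put $Q:=Y_{J_0}Y_{J_0}^{\mathrm T}$. Then

$$Y_J^{\mathrm T}=Y_{J_0}^{\mathrm T}L,\qquad QL=Y_{J_0}Y_J^{\mathrm T},\qquad\|Q\|\le\Gamma^2,\qquad\|\hat L-L\|\le\Gamma^{49}/T.$$

The first identity and Theorem 4.2(i) imply $\sigma_r(L\Pi_1)\ge\Gamma^{-6}$. Hence $\sigma_r(\hat L\Pi_1)\ge\Gamma^{-7}$. Moreover,

$$\|F_1-Q\hat L\Pi_1\|\le(\Gamma^{36}+\Gamma^{51})/T\le\Gamma^{52}/T.$$

Multiplying by the right inverse $(\hat L\Pi_1)^+$ gives

$$\|\hat Q-Q\|\le\Gamma^{59}/T.\tag{13}$$

For a pair $(i,j)$, put $\mu:=\lambda_i-\lambda_j$ and $\hat\mu:=\hat\lambda_i-\hat\lambda_j$. Both vectors have norm at most $\Gamma^4$, and $\mu^{\mathrm T}Q\mu=2\|x_i-x_j\|^2$. By (12) and (13),

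$$|\hat\mu^{\mathrm T}\hat Q\hat\mu-\mu^{\mathrm T}Q\mu|\le(\Gamma^{67}+4\Gamma^{54})/T\le\Gamma^{68-q}.$$

Since $\log_2\Gamma\ge b/q-k$ and $b\ge q^2k$, the last quantity is at most $\eta$.

By (R1), at least $k+1$ of the $2k+1$ recorded values are within $\eta$ of $\|x_i-x_j\|^2$. Their median is therefore within $\eta$ as well. ∎

The choice $q=\lceil69/\varepsilon\rceil$ gives the statement in Section 1.

**COROLLARY 4.5**

(i) *Suppose that the conclusion of Theorem 4.4 holds and that the patterns come from disjoint non-empty index sets. If any two of $0,c_1,\dots,c_k$ differ by more than $8\eta$, then the index sets are recovered exactly, up to order, and the constants are recovered to within $2\eta$.*

(ii) *Let $n>1120kr$ and $q=70$. For almost every $X$ and every $S\in\Sigma_k$, the output of Algorithm 4.3 on $b$-bit approximations of $\mathcal D(X)+S$ is within $2^{-b/70}$ of $\mathcal D(X)$ in each entry, for all sufficiently large $b$.*

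*Proof* (i) The residual $d_{ij}^2-\hat{\mathcal D}_{ij}$ is within $2\eta$ of the bias of the pair $(i,j)$. A pair is therefore unbiased exactly when its residual is at most $2\eta$ in absolute value. Two pairs have the same bias exactly when their residuals differ by at most $4\eta$.

(ii) For each positive integer $R$, apply Theorem 4.4 to coordinates that are uniform on $[-R,R]$, conditioning on $x_n$. The failure probabilities are summable over $b$, so the Borel–Cantelli lemma applies. Take the union of the resulting null sets over $R$. The algorithm does not depend on $R$, and every pair $(X,S)$ satisfies the required bounds for some $R$. ∎

Theorem 4.4 also separates a Gram matrix from a perturbation with few distinct values. Suppose that $P_{ij}=x_i^{\mathrm T}x_j+S_{ij}$ for $i,j<n$, where $S$ is symmetric and takes at most $k$ values. Set

$$x_n=0,\qquad d_{in}^2=P_{ii},\qquad d_{ij}^2=P_{ii}+P_{jj}-2P_{ij}.$$

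This is an instance of (1) whose pattern entries are at most $2$ in absolute value. Under the assumptions of the theorem, the Gram matrix is recovered with no sparsity condition on $S$.

## 5. Accuracy of the data

For fixed $k$, $r$, $q$ and $R$, the accuracy required in (6) is independent of $n$. It does increase with the dimension. We now show that this feature is not peculiar to our algorithm.

In the *continuous learning with errors* problem with parameters $\beta$ and $\gamma$, one receives independent samples $(x_i,z_i)\in\mathbb R^r\times[0,1)$, where $x_i$ has density $\exp(-\pi\|x\|^2)$. The task is to distinguish two cases. In the null case, $z_i$ is uniform and independent of $x_i$. In the planted case,

$$z_i=\gamma\,x_i^{\mathrm T}w+e_i\pmod1,$$

where $w$ is a single uniformly random unit vector and $e_i$ has density proportional to $\exp(-\pi e^2/\beta^2)$.

**LEMMA 5.1** [20] *Let $0<\beta<1$ and $\gamma\ge2\sqrt r$, with $\gamma/\beta$ bounded by a polynomial in $r$. A polynomial-time test that distinguishes the two cases with constant advantage yields polynomial-time quantum algorithms for the lattice problems GapSVP and SIVP, in the worst case and within polynomial approximation factors.*

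It is a standard assumption in lattice-based cryptography that such quantum algorithms do not exist.

**THEOREM 5.2** *Fix integers $a\ge1$ and $\alpha\ge2$. Put $n=r^\alpha$ and $k=2\lceil\log_2n\rceil$. Let $x_1,\dots,x_{n-2}$ be independent with density $\exp(-\pi\|x\|^2)$, and let $x_n=0$. An adversary then chooses $x_{n-1}$ of norm at most $n$, together with $k$ index sets, constants $|c_\ell|\le n$ and errors $|e_{ij}|\le n^{-a}$.*

*Suppose that, for all large $r$ and every adversary, a polynomial-time algorithm returns all squared distances to within $1/4$ with probability at least $2/3$. Then the quantum algorithms of Lemma 5.1 exist.*

*Proof* Take $\gamma=2\sqrt r$ and $\beta=n^{-a-1}$, and draw $n-2$ samples $(x_i,z_i)$. Use the true squared distances among $x_1,\dots,x_{n-2},x_n$, and set

$$d_{n-1,n}^2:=r,\qquad d_{i,n-1}^2:=\|x_i\|^2+r+z_i\quad(i\le n-2).$$

With probability $1-o(1)$, all $\|x_i\|\le r$ and, in the planted case, all $|e_i|\le n^{-a}/2$. This leaves room to round the data to $O(\log n)$ bits.

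In the planted case, put $x_{n-1}:=-\sqrt r\,w$. Then

$$d_{i,n-1}^2=\|x_i-x_{n-1}\|^2+t_i+e_i,$$

where $t_i:=z_i-\gamma x_i^{\mathrm T}w-e_i$ is an integer with $|t_i|<n$ for large $r$. Binary expansion expresses these biases through $k$ index sets, with constants $\pm2^j$ for $0\le j<\lceil\log_2n\rceil$. The data are thus of the permitted form.

Run the assumed algorithm, and reject if it exceeds its time bound. Let $\hat t_i$ be the integer nearest to $d_{i,n-1}^2$ minus the returned squared distance. Accept if the linear system

$$v\in[-r,r]^r,\qquad|x_i^{\mathrm T}v-z_i+\hat t_i|\le\tfrac1{10}\quad(i\le n-2)$$

is feasible.

In the planted case, a successful run gives $\hat t_i=t_i$ for all $i$, and $v=\gamma w$ is feasible. The test accepts with probability at least $2/3-o(1)$.

In the null case, round a feasible $v$ to the grid of spacing $1/(10r^2)$. At the resulting point $v'$, every $z_i$ is within $1/5$ of $x_i^{\mathrm T}v'$ modulo one. The acceptance probability is therefore at most

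$$o(1)+(21r^3)^r(2/5)^{n-2}=o(1).$$

The test has constant advantage, and Lemma 5.1 applies. ∎

For large $r$, these instances satisfy $n>1120kr$ and, with probability $1-o(1)$, the magnitude bounds of Theorem 4.4 with $R=n$. They can thus be solved in polynomial time from $O(r\log^3n)$ correct bits. Under the lattice assumption, they cannot be solved in polynomial time from $O(\log n)$ bits.

## 6. Conclusion

The index sets in the partial additive constant problem need not be supplied by the user. For almost every configuration in $\mathbb R^r$, exact data on $r+2k+2$ objects determine the total bias produced by any $k$ constants. With $O(kr)$ objects and sufficiently accurate data, lattice reduction removes that bias in polynomial time, however many pairs it affects.

These results are theoretical. The numerical constants have not been optimized, and no experiments are reported. Three questions remain open. The first is whether polynomial-time recovery is possible with $n=O(r+k)$ when both parameters grow. The second is whether logarithmic accuracy suffices for a bounded number of $0$–$1$ patterns, a case that Theorem 5.2 does not cover. The third is whether a similar algorithm exists when the constants are added to the distances themselves, since our argument depends on their being added to the squares.
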